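# Inexact Jacobian Preconditioners in Linear Programming: Polylogarithmically Many Rebuilds and Õ(√m) Solves per Digit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a constraint preconditioner, obtained by dropping columns of the Jacobian, must be rebuilt while a linear program is solved. We consider problems with $m$ variables and $n\ge m$ inequalities whose feasible set lies between two known concentric balls. We give a randomized method of centers which needs, per digit of accuracy, $\tilde O(1)$ factorizations and $\tilde O(\sqrt m)$ preconditioner solves and Jacobian products. Each factorization involves only $\tilde O(m)$ rescaled columns, and the remaining work is $\tilde O(\sqrt m\,n+m^2)$ per digit. The bound of Lee and Sidford on the number of solves is therefore retained, while the number of factorizations falls from $\tilde O(\sqrt m)$ to $\tilde O(1)$. All counts refer to exact arithmetic.

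**Keywords:** interior-point methods, constraint preconditioners, approximate Jacobian, column dropping, preconditioner reuse, complexity.

## 1 Introduction

The subject of this paper is the linear program

$$\max\ b^Ty\qquad\text{subject to}\qquad A^Ty\le c, \tag{1}$$

which is the dual of the standard form problem with Jacobian $A\in\mathbb R^{m\times n}$. An interior point iteration for (1) solves a saddle point system that contains $A$ and a positive diagonal matrix $D$. When this system is too expensive to factorize, Bergamaschi, Venturin and Zilli [3], following [2], precondition it with

$$\tilde P=\begin{bmatrix}D&\tilde A^T\\ \tilde A&0\end{bmatrix}, \tag{2}$$

where $\tilde A$ is a sparsified Jacobian. They remove the columns that the current scaling marks as insignificant, and refactorize only when the number of removed columns has changed enough. In their example, 16 rebuilds serve 54 interior point iterations. Their analysis concerns the eigenvalues of a single system. It leaves open the question that decides the cost of the approach: *can the number of retained columns, the number of rebuilds and the total number of solves all be kept small?*

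Path following needs $O(\sqrt n)$ linear systems per digit [22]. Lee and Sidford [20] reduced this to $\tilde O(\sqrt m)$, with a new matrix at every iteration. Partial updating [17] and inverse maintenance [19] replace refactorizations by corrections of a dense inverse. The resulting costs per digit are $\tilde O(\sqrt m\,\mathrm{nnz}(A)+m^{2.5})$ in [19], $\tilde O(nm+m^{2.5})$ in [4], and about that of one matrix product of order $n$ in [6, 27]. Small treewidth is exploited in [9]. Updates of a stale factorization or preconditioner are studied in [1, 12, 26], without a polylogarithmic bound on the number of rebuilds and updates.

We answer the question affirmatively. Assume that $b$ and the columns $a_i$ of $A$ are nonzero, and that $y^0$, $r$, $\kappa$ are known such that

$$B(y^0,r)\subset\{y: A^Ty\le c\}\subset B(y^0,\kappa r). \tag{3}$$

For an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, put $L=\lceil\log_2(2\kappa/\varepsilon)\rceil$. Let $\ell$ be the larger of $\lceil\log_2(nL/\delta)\rceil$ and a sufficiently large absolute constant. The symbol $\tilde O$ hides powers of $\ell$. We prove that (1) can be solved to accuracy $\varepsilon r\|b\|$ with

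$$\tilde O(L)\ \text{factorizations},\qquad \tilde O(\sqrt m\,L)\ \text{solves and Jacobian products},\qquad \tilde O\big((\sqrt m\,n+m^2)L\big)\ \text{other operations}.$$

Here $D$ is absorbed into $\tilde A$. The matrix $\tilde A$ always has full row rank and $O(m\ell^2)$ columns, each a multiple of a column of $[A\ \ b\ \ I]$. A *factorization* prepares $\tilde S=\tilde A\tilde A^T$ for *solves*, that is, for products with $\tilde S^{-1}$. This is what the application of $\tilde P^{-1}$ requires.

The columns of $I$ only add a diagonal term. The column $b$ causes no fill: if the rest of $\tilde S$ equals $L_0D_0L_0^T$, with $L_0$ unit triangular, then $\tilde S=L_0(D_0+\hat b\hat b^T)L_0^T$, and a system with the middle factor costs $O(m)$ operations.

We count exact real operations, including square roots and random draws. We write $\|d\|_S=(d^TSd)^{1/2}$, and $C$ denotes absolute constants.

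Section 2 shows how to compute a weighted center with one fixed preconditioner. Section 3 uses logarithmically many such centers to select the next $\tilde A$. Section 4 contains the complexity theorem and its consequences, and Section 5 the conclusions.

## 2 Centering with a fixed preconditioner

In this section $G\in\mathbb R^{N\times M}$ has rows $g_i^T$ with $\|g_i\|\le1$, and it is accessed only through products with $G$ and $G^T$. Later, each such product will cost one solve with $\tilde S$ and one Jacobian product.

**Theorem 1.** Let $k\ge4$ be an integer and let $w>0$ satisfy $\sum_iw_i\le1$. Assume that $N$, $M$, $k$ and all $1/w_i$ are at most $2^{10\ell}$. With probability at least $1-2^{-10\ell}$, the algorithm described below uses $O(k\ell^2)$ products and $O(k\ell^2(N+kM+k^3))$ other operations, and returns $z$ such that $1+g_i^Tz\ge\frac12$ for all $i$ and

$$\sum_iw_i\,\frac{1+g_i^Tz^*}{1+g_i^Tz}\le C\ell\Big(1+\frac{\|z^*\|_1}{k^2}\Big) \tag{4}$$

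for every $z^*\ge0$ that satisfies $1+g_i^Tz^*\ge0$ for all $i$.

At an exact weighted analytic center the left side of (4) is at most one. Thus about $k$ products suffice to center a region of $\ell_1$ radius $k^2$. The algorithm relaxes the constraints by the factor $k$ and restores feasibility by averaging. On the relaxed problem, the Hessians stay close to a multiple of the identity outside a common subspace of dimension $O(k)$.

We use three standard randomized tools, always with fresh random numbers. For any prescribed constant $C'$, each fails with probability at most $2^{-C'\ell}$ when the dimensions are $2^{O(\ell)}$.

* **(F1)** Products of a matrix with $O(\ell)$ Gaussian vectors give all its row norms within a factor $1.1$ (see [23]).
* **(F2)** Let $S=S_0+\sum_jv_jv_j^T\succ0$ with $S_0\succeq0$. Let $p_j\ge C\ell\,v_j^TS^{-1}v_j$, with $\sum_jp_j$ an integer. Draw $\sum_jp_j$ independent indices with probabilities proportional to $p_j$. Then $S_0+\sum_{\rm draws}v_jv_j^T/p_j$ lies between $0.9S$ and $1.1S$ (matrix Chernoff inequality [24]).
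* **(F3)** For a positive semidefinite matrix, $O(\ell)$ power iterations from a random start give a Rayleigh quotient of at least half the largest eigenvalue [18].

The proof of Theorem 1 occupies the rest of the section. We assume that every use of (F1)–(F3) succeeds. There will be $O(k)$ uses, so a union bound gives the stated probability.

### 2.1 The barrier function

We fix the constants

$$\Omega=1600,\quad \alpha=10^{-2},\quad \Theta=4/\alpha^2,\quad \rho=1/(10\Theta),\quad \gamma=\rho/20,\quad \eta=\gamma/320,$$

and write $\sigma_i(v)=1+g_i^Tv$ and $\phi(t)=t-\log(1+t)$. The barrier is determined by three objects:

* a set $J$ of *released* coordinates, each with a function $\pi_j(v)=(1+v_j)/\beta_j$, where $\beta_j\in[0.8,1.2]$;
* a list $\mathcal C$ of *cuts*, which are affine functions $\pi_e$ with gradients $q_e$;
* an affine function $\psi$.

On the domain where all $1+v_j$ and all $\pi_e(v)$ are positive, we define

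$$H(v)=\Omega\sum_{j\notin J}e_je_j^T+\Omega\sum_{j\in J}\frac{e_je_j^T}{\pi_j(v)^2}+\sum_{e\in\mathcal C}\frac{q_eq_e^T}{\pi_e(v)^2},\qquad V(v)=\log\det\big(H(v)/\Omega\big),$$

where $e_j$ is the $j$th unit vector, and

$$\Phi^\circ(v)=2\Omega\sum_{j\notin J}\phi(v_j)+\Omega\sum_{j\in J}\phi(v_j)-\sum_{e\in\mathcal C}\log\pi_e(v)+\psi(v),\qquad \Phi=\Phi^\circ+2V. \tag{5}$$

**Lemma 1.** The function $\Phi$ is convex. Let $u$ be in its domain, with $|u_j|\le0.1$ for $j\notin J$, and put $H=H(u)$. The ball $\|v-u\|_H\le0.1$ lies in the domain, and on it

$$H/1.21\preceq H(v)\preceq H/0.81,\qquad \tfrac12H\preceq\nabla^2\Phi(v)\preceq20H. \tag{6}$$

**Proof.** Write $H(v)=H_0+\sum_ep_ep_e^T/\pi_e(v)^2$, where $e$ runs over $J$ and $\mathcal C$. Put $\Gamma_{ef}=p_e^TH(v)^{-1}p_f/(\pi_e\pi_f)$, so that $0\preceq\Gamma\preceq I$. For a direction $d$ put $t_e=\nabla\pi_e^Td/\pi_e(v)$. Then

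$$\sum_et_e^2\le d^TH(v)d, \tag{7}$$

and differentiation gives

$$\nabla V^Td=-2\sum_e\Gamma_{ee}t_e,\qquad d^T\nabla^2V\,d=6\sum_e\Gamma_{ee}t_e^2-4\sum_{e,f}\Gamma_{ef}^2t_et_f. \tag{8}$$

The double sum is nonnegative. It is at most $\sum_e\Gamma_{ee}t_e^2$, because $\sum_f\Gamma_{ef}^2\le\Gamma_{ee}$. Hence $0\preceq\nabla^2V\preceq6H(v)$, and $\Phi$ is convex.

On the ball, (7) at $u$ gives $|\pi_e(v)/\pi_e(u)-1|\le0.1$, which proves the first pair of inequalities. Also $|v_j|\le0.2$ for $j\notin J$. A termwise comparison gives $H(v)/1.44\preceq\nabla^2\Phi^\circ(v)\preceq3.2H(v)$, and the second pair follows. ∎

**Lemma 2.** Let $\Psi$ be convex, let $\mathcal M\succ0$, and let $\|\nabla\Psi(v_0)\|_{\mathcal M^{-1}}\le\varepsilon_0$. Suppose that $\mu_1\mathcal M\preceq\nabla^2\Psi\preceq\mu_2\mathcal M$ on the ball $\|v-v_0\|_{\mathcal M}\le\varepsilon_0/\mu_1$. Then the iterates $v_{j+1}=v_j-\mu_2^{-1}\mathcal M^{-1}\nabla\Psi(v_j)$ stay in this ball, and

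$$\|\nabla\Psi(v_j)\|_{\mathcal M^{-1}}\le(1-\mu_1/\mu_2)^j\varepsilon_0,\qquad \inf\Psi\ge\Psi(v_0)-\varepsilon_0^2/(2\mu_1).$$

**Proof.** While the iterates are in the ball, the mean value formula shows that the gradient norm contracts by the factor $1-\mu_1/\mu_2$. The step lengths therefore sum to at most $\varepsilon_0/\mu_1$, and induction gives the first two claims. The limit is a global minimizer and lies in the ball, where $\Psi$ is $\mu_1$-strongly convex in the $\mathcal M$-norm. This gives the last claim. ∎

### 2.2 The iteration

Besides the barrier, the algorithm stores a point $u$, multipliers $\xi\in\mathbb R^N$, and their running maxima $\zeta\in\mathbb R^N$. Initially $u=0$, $J=\mathcal C=\emptyset$, $\psi=0$ and $\xi=\zeta=w$. We write $H=H(u)$ and $\|\cdot\|_*=\|\cdot\|_{H^{-1}}$. Between iterations we maintain

$$\|\nabla\Phi(u)\|_*\le\eta,\qquad |u_j|<0.1\ \ (j\notin J),\qquad w\le\xi\le\zeta. \tag{9}$$

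By Lemmas 1 and 2, this implies

$$\Phi(u)\le\inf\Phi+\eta^2. \tag{10}$$

An iteration first computes all $\sigma_i(u)$ and, by (F1), estimates $\hat\nu_i$ of $\nu_i=\|g_i\|_*$ within a factor 2. It then performs operation 1 or operation 2, followed by operation 3.

1. $\boxed{\text{cut}}$ Suppose that $\sigma_i(u)<\max(\frac12,\frac12\alpha^2\hat\nu_i)$ for some $i$. Compute $\nu_i$ and append the cut

$$\pi(v)=1+q^T(v-u),\qquad q=\frac{\alpha\,g_i}{\max(\nu_i,1)}.$$

The function $V$ increases by $\log(1+X(v))$, where $X(v)=q^TH(v)^{-1}q/\pi(v)^2$ is formed with the old $H(v)$. We have $X(u)=\|q\|_*^2\le\alpha^2$, and (7) gives $\|\nabla\log X(u)\|_*\le2+2\alpha$. The new barrier therefore satisfies

$$\|\nabla\Phi_{\rm new}(u)\|_*\le\eta+\alpha+2\alpha^2(2+2\alpha)\le1.05\alpha.$$

The same bound holds in the new dual norm, since $H$ has increased. By Lemmas 1 and 2, $O(1)$ descent steps give a new point $u'$ with gradient norm at most $\eta/2$, and

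$$\Phi_{\rm new}(u')\ge\Phi(u)+2\log(1+\|q\|_*^2)-1.11\alpha^2. \tag{11}$$

2. $\boxed{\text{multiplier step}}$ Otherwise $\sigma_i(u)\ge\frac12$ and $\nu_i\le\Theta\sigma_i(u)$ for all $i$. Define the convex function

$$f(v)=\sum_i\Big(\frac{\xi_i}{\sigma_i(v)}-w_i\log\sigma_i(v)\Big).$$

Section 2.3 computes $\lambda\in(0,1]$ and $u'$, with $\|u'-u\|_H\le\rho$ and all $\sigma_i(u')\ge\frac13$, such that

$$\|\nabla\Phi(u')+\lambda\nabla f(u')\|_*\le\eta/2,\qquad\text{and}\qquad \Phi(u')\ge\Phi(u)+8\eta^2\ \text{ if }\lambda<1. \tag{12}$$

Add $\lambda\nabla f(u')^T(v-u')$ to $\psi(v)$. With $\sigma_i=\sigma_i(u')$, put

$$x_i=\frac{\xi_i}{\sigma_i^2}+\frac{w_i}{\sigma_i},\qquad \xi_i^+=\xi_i\Big(1-\lambda+\frac{\lambda}{\sigma_i}\Big)+\lambda w_i, \tag{13}$$

so that $\nabla f(u')=-G^Tx$ and $\xi^+\ge w$. If $\xi_i^+\le\zeta_i$, replace $\xi_i$ by $\xi_i^+$. Otherwise replace both $\xi_i$ and $\zeta_i$ by $(\xi_i^+\zeta_i)^{1/2}$. In either case,

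$$\xi_i^{\rm new}\zeta_i^{\rm new}=\xi_i^+\zeta_i,\qquad \xi_i^{\rm new}+\zeta_i^{\rm new}\le\xi_i^++\zeta_i. \tag{14}$$

3. $\boxed{\text{release}}$ Set $u=u'$. By (6), the gradient condition in (9) holds at the new point, and $|u_j|\le0.2$ for $j\notin J$. Each $j\notin J$ with $|u_j|\ge0.1$ is now moved to $J$, with $\beta_j=1+u_j$. This leaves $H(u)$ unchanged. We adjust $\psi$ so that $\Phi(u)$ and $\nabla\Phi(u)$ are also unchanged. By (8), the resulting change of $\Phi^\circ(v)$ is

$$-\Omega\phi(t)+4\Gamma_{jj}t,\qquad t=\pi_j(v)-1, \tag{15}$$

where $\Gamma_{jj}\in[0,1]$ is evaluated at $u$. After these releases, (9) holds again.

The algorithm stops when the sum $\Lambda$ of the step lengths $\lambda$ reaches $k$. At that time $k\le\Lambda\le k+1$.

### 2.3 Spectral analysis of the multiplier step

Put $\Sigma=2+\sum_i\xi_i$ and

$$F=\nabla^2f(u)=\sum_i\vartheta_ig_ig_i^T,\qquad \vartheta_i=\frac{2\xi_i}{\sigma_i(u)^3}+\frac{w_i}{\sigma_i(u)^2}\le\frac{5\xi_i}{\sigma_i(u)^2}.$$

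Under the hypotheses of the multiplier step,

$$\vartheta_i\le20\zeta_i,\qquad \vartheta_i\nu_i^2\le5\Theta^2\xi_i,\qquad \|\nabla f(u)\|_*=O(\Sigma). \tag{16}$$

On the ball $\mathcal B=\{v:\|v-u\|_H\le\rho\}$ we have $|\sigma_i(v)/\sigma_i(u)-1|\le0.1$. Hence $\sigma_i(v)\ge\frac13$ and $\frac12F\preceq\nabla^2f(v)\preceq2F$ on $\mathcal B$.

Throughout the run we maintain an orthonormal basis $Y$ of an increasing subspace $\mathcal Y$, together with the matrix $GY$. The subspace contains the released unit vectors and the gradients of the cuts. Let $\Pi=YY^T$ and $\Pi^\perp=I-\Pi$. Then $H=\Pi H\Pi+\Omega\Pi^\perp$.

Apply (F3) to $\Pi^\perp F\Pi^\perp$. If it returns a unit vector $p\perp\mathcal Y$ with $p^TFp\ge1$, append this *deflation vector* to $Y$ and repeat. On termination $\|\Pi^\perp F\Pi^\perp\|\le2$, so

$$F\preceq2\Pi F\Pi+4\Pi^\perp,\qquad \Pi F\Pi\preceq2F+4\Pi^\perp.$$

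Since $4\Pi^\perp\preceq H$, the matrices $H+\lambda F$ and $H+\lambda\Pi F\Pi$ are within a factor 2 of each other for $0<\lambda\le1$.

Next apply (F2) with $S_0=H$. By (16), $O(\ell\Sigma)$ draws give a sampled matrix $\tilde F$ with $\pm(\tilde F-F)\preceq0.1(H+F)$. Define

$$\mathcal M_\lambda=H+\lambda\Pi\tilde F\Pi,\qquad \Psi_\lambda=\Phi+\lambda f.$$

Then $\mathcal M_\lambda$ is within a factor 4 of $H+\lambda F$. By (6) and (16),

$$\tfrac18\mathcal M_\lambda\preceq\nabla^2\Psi_\lambda\preceq80\mathcal M_\lambda\ \text{ on }\mathcal B,\qquad H\preceq\mathcal M_\lambda\preceq C\Sigma H. \tag{17}$$

Start with $v=u$, and with the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that $\lambda\|\nabla f(u)\|_*\le\gamma$. We perform rounds, each of which begins with

$$v\in\mathcal B,\qquad \|\nabla\Phi(v)\|_*\le\gamma,\qquad \|\nabla\Psi_\lambda(v)\|_*\le2\gamma. \tag{18}$$

By (6) and (9), $\|v-u\|_H\le2(\gamma+\eta)\le4\gamma$. The ball required by Lemma 2 for $\Psi_\lambda$ and $\mathcal M_\lambda$ has radius $16\gamma$, so it lies in $\mathcal B$. After $O(\log\Sigma)$ descent steps we have $\|\nabla\Psi_\lambda(v)\|_*\le\eta/2$.

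If now $\lambda=1$ or $\|\nabla\Phi(v)\|_*>\gamma$, return $u'=v$. Otherwise double $\lambda$. The identity $\nabla\Psi_{2\lambda}=2\nabla\Psi_\lambda-\nabla\Phi$ shows that (18) holds again. By (16), there are $O(\log\Sigma)$ rounds.

If the returned $\lambda$ is less than one, then (6) gives $t=\|u'-u\|_H\ge(\gamma-\eta)/20\ge8\eta$. Hence

$$\Phi(u')-\Phi(u)\ge t^2/4-\eta t\ge8\eta^2.$$

This proves (12).

### 2.4 Bounds on the number of steps

Call $v$ *admissible* if $v\ge0$ and $\sigma_i(v)\ge\frac34$ for all $i$. In particular, $0$ is admissible.

Consider a cut made at a point $u$, and recall that $\sigma_i(u)<\max(\frac12,\alpha^2\nu_i)$. For admissible $v$, the identity $\pi(v)-1=\alpha(\sigma_i(v)-\sigma_i(u))/\max(\nu_i,1)$ gives

$$\pi(v)\ge1+\alpha/4\ \text{ if }\nu_i\le1,\qquad \pi(v)\ge1-\alpha^3\ \text{ if }\nu_i>1. \tag{19}$$

So admissible points stay in the domain of $\Phi$. Moreover $\|q_e\|\le\alpha$ for every cut, and $\pi_j(v)^{-2}\le1.44$ for $j\in J$. Therefore

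$$2V(v)\le2\,\mathrm{tr}\big(H(v)/\Omega-I\big)\le2|J|+0.01\alpha^2|\mathcal C|.$$

We introduce the potential

$$\mathcal E(v)=\Phi^\circ(v)+2|J|+0.01\alpha^2|\mathcal C|-\Phi(u)+\sum_i(\xi_i+\zeta_i).$$

Initially $\mathcal E(v)\le2\Omega\|v\|_1+2$. By (10), between iterations,

$$\mathcal E(v)\ge\sum_i\zeta_i-\eta^2. \tag{20}$$

We examine the effect of each operation, counting the move to $u'$ as part of operation 1 or 2.

1. $\boxed{\text{cut}}$ By (11), the change of $\mathcal E(v)$ is at most

$$-\log\pi(v)+0.01\alpha^2-2\log(1+\|q\|_*^2)+1.11\alpha^2.$$

If $\nu_i\le1$, the first term is at most $-\alpha/5$. If $\nu_i>1$, the first term is at most $2\alpha^3$, and the third is at most $-1.99\alpha^2$ because $\|q\|_*=\alpha$. In both cases the change is at most $-\alpha^2/2$.

2. $\boxed{\text{multiplier step}}$ The value $\Phi^\circ(v)$ changes by $\lambda\sum_ix_i(\sigma_i-1)-\lambda x^TGv$. Since $(\sigma-1)/\sigma^2\le1-1/\sigma\le1$, formula (13) gives

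$$\lambda\sum_ix_i(\sigma_i-1)\le\lambda\sum_i\xi_i\Big(1-\frac1{\sigma_i}\Big)+\lambda\le\sum_i(\xi_i-\xi_i^+)+2\lambda.$$

The added affine term vanishes at $u'$. Using (14), the change of $\mathcal E(v)$ is therefore at most

$$2\lambda-\lambda x^TGv-\big(\Phi(u')-\Phi(u)\big).$$

The last difference is at least $8\eta^2$ if $\lambda<1$, by (12). It is always at least $-\eta^2$, by (10).

3. $\boxed{\text{release}}$ By (15), the change is $-\Omega\phi(t)+4\Gamma_{jj}t+2$. This is at most 3, because $\phi\ge0$ and $\phi(t)\ge t/10$ for $t\ge\frac14$. At $v=0$ we have $\frac1{11}\le|t|\le\frac14$ and $\phi(t)\ge t^2/3$, so the change is at most $-1$.

These bounds are collected in Table 1.

| operation | change of $\mathcal E(0)$ | change of $\mathcal E(v)$ |
|---|---|---|
| cut | $-\alpha^2/2$ | $0$ |
| multiplier step, $\lambda<1$ | $2\lambda-8\eta^2$ | $2\lambda-\lambda x^TGv$ |
| multiplier step, $\lambda=1$ | $3$ | $3-x^TGv$ |
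| release | $-1$ | $3$ |

Table 1: Upper bounds on the change of the potential, for admissible $v$.

The positive terms in the middle column sum to at most $3(k+1)$. Comparison with (20) shows that

$$\text{the total number of operations is }O(k),\qquad \sum_i\zeta_i=O(k). \tag{21}$$

The deflation vectors $p$ are orthonormal. By (16), each satisfies $1\le20\sum_i\zeta_i(g_i^Tp)^2$ with the current $\zeta$, and hence with any later $\zeta$. Summing over $p$ and using $\|g_i\|\le1$ shows that there are at most $20\sum_i\zeta_i$ of them. Thus $\dim\mathcal Y=O(k)$.

We can now count the work.

* Appending a vector to $Y$ costs $O(1)$ products and $O(kM)$ operations.
* The matrices $H(v)$ and $\mathcal M_\lambda$ differ from $\Omega I$ only on $\mathcal Y$. Their blocks on $\mathcal Y$ are formed and factorized in $O(k^3)$ operations, once $Y^T\tilde FY$ is known. The same bound holds for the numbers $\Gamma_{ee}$.
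* The matrix $Y^T\tilde FY$ is formed from $O(k\ell)$ stored rows of $GY$, at cost $\ell\cdot O(N+k^3)$.
* Each descent step, power iteration or Gaussian probe costs $O(1)$ products and $O(N+kM+k^3)$ operations.

There are $O(k\ell^2)$ steps of the last kind. This proves the operation counts in Theorem 1.

### 2.5 The computed center

Let $\langle\cdot\rangle$ denote the average over the multiplier steps with weights $\lambda/\Lambda$, and put $\bar u=\langle u'\rangle$ and $\bar x=\langle x\rangle$. Inside averages, $\xi_i$ denotes the value before the step.

For $z^*$ as in Theorem 1, the point $v=z^*/k$ is admissible. The last column of Table 1, with (20) and (21), gives

$$\Lambda\,\bar x^TGz^*/k\le C\big(k+\|z^*\|_1/k\big).$$

Also $x_i\le12\zeta_i$, so $\sum_i\bar x_i=O(k)$. Hence

$$\sum_i\frac{\bar x_i}{k}\,(1+g_i^Tz^*)\le C\Big(1+\frac{\|z^*\|_1}{k^2}\Big). \tag{22}$$

It remains to bound $\bar x_i$ from below. In (13) we have $\sigma_i^{-\lambda}\le1-\lambda+\lambda/\sigma_i\le3$ and $w_i\le\xi_i$. Thus

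$$\log\frac{\xi_i^+}{\xi_i}\ge-\lambda\log\sigma_i+\log\Big(1+\frac{\lambda w_i}{3\xi_i}\Big)\ge\lambda\Big(-g_i^Tu'+\frac{w_i}{4\xi_i}\Big).$$

By (14), the left sides sum to $\log(\xi_i\zeta_i/w_i^2)$, evaluated at the end of the run. By (21), these numbers are bounded by a common integer $\ell_0$ with $1\le\ell_0=O(\ell)$. Therefore

$$0<\frac{w_i}4\Big\langle\frac1{\xi_i}\Big\rangle\le h_i:=g_i^T\bar u+\frac{\ell_0}k.$$

We have $\langle\sigma_i\rangle\le1+h_i$. The inequality between arithmetic and geometric means gives

$$\bar x_i\ge\frac1{\langle1/\xi_i\rangle\langle\sigma_i\rangle^2}+\frac{w_i}{\langle\sigma_i\rangle}\ge\frac{w_i}{4h_i(1+h_i)^2}+\frac{w_i}{1+h_i}\ge\frac{w_i}{4h_i}.$$

The algorithm returns $z=k\bar u/(2\ell_0)$. Then

$$1+g_i^Tz=\frac12+\frac{kh_i}{2\ell_0}\ge\frac12,\qquad \frac{w_i}{1+g_i^Tz}\le\frac{8\ell_0\bar x_i}{k}.$$

Substitution in (22) proves (4), and with it Theorem 1. ∎

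Several ingredients of this proof have earlier sources. The volumetric term and the shallow cuts come from Vaidya [25]; its combination with a logarithmic barrier is also used in [13]. The multiplier step is a proximal variant of Polyak's modified barrier method [21]. Rule (14) is related to the insurance of running maxima in [8].

Adaptive proximal steps, and the charging of deflation vectors to a weighted Frobenius norm, follow Karmarkar, O'Carroll and Sidford [15, 16]. Their $\tilde O(\epsilon^{-2/3})$ bound for matrix games corresponds to about $\|z^*\|_1^{2/3}$ products in our setting. The releases and the cuts are what lower the exponent to $1/2$.

## 3 Selective rebuilding of $\tilde A$

We treat the objective as an additional constraint. For a level $\theta$, put $a_0=-b$, $c_0=-\theta$, and

$$s_i(y)=c_i-a_i^Ty,\qquad K_\theta=\{y:\ s_i(y)\ge0,\ i=0,\dots,n\}.$$

A *rounding* of $K_\theta$ is a pair $(y_c,\tilde A)$, with $\tilde A$ of the form allowed in Section 1, such that

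$$\|a_i\|_{\tilde S^{-1}}\le s_i(y_c),\qquad i=0,\dots,n. \tag{23}$$

Its *radius* is $R=\max_{y\in K_\theta}\|\tilde A^T(y-y_c)\|_1$. The algorithm does not need to know $R$. From now on,

$$k=\lceil\sqrt m\,\ell^3\rceil,\qquad \chi=C\ell\,(1+R/k^2).$$

**Lemma 3.** Let a rounding be given, with $\tilde S$ factorized. Let $w_i\ge1/(3n+3)$ and $\sum_iw_i\le1$. With probability at least $1-2^{-10\ell}$, one can compute $y'$ such that $s_i(y')\ge s_i(y_c)/2$ for all $i$, and

$$\sum_{i=0}^nw_i\frac{s_i(y)}{s_i(y')}\le\chi\qquad\text{for all }y\in K_\theta. \tag{24}$$

This takes $\tilde O(\sqrt m)$ solves and Jacobian products, and $\tilde O(\sqrt m\,n+m^2)$ other operations.

**Proof.** Put $Z=2^{-1/2}\tilde S^{-1}[\tilde A\ \ {-\tilde A}]$ and $g_i=-Z^Ta_i/s_i(y_c)$. By (23), $\|g_i\|\le1$. Moreover

$$s_i(y_c+Zz)=s_i(y_c)(1+g_i^Tz).$$

For $y\in K_\theta$, split $\tilde A^T(y-y_c)$ into its positive and negative parts $p^+$ and $p^-$. The vector $z^*=\sqrt2\,(p^+,p^-)$ is nonnegative, and it satisfies $y=y_c+Zz^*$ and $\|z^*\|_1\le\sqrt2R$. Apply Theorem 1 and set $y'=y_c+Zz$. A product with $G$ or $G^T$ requires one solve and $O(1)$ products with $A$ or $A^T$. ∎

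Columns are selected by means of $\ell_1$ Lewis weights. Let $B$ have $m$ rows, full row rank, and nonzero columns $B_j$. Put $S(\tau)=\sum_jB_jB_j^T/\tau_j$. The Lewis weights $\tau^*$ are the unique positive fixed point of the map

$$\tau\mapsto\big(\|B_j\|_{S(\tau)^{-1}}\big)_j. \tag{25}$$

They sum to $m$. The map (25) halves distances in the metric $\max_j|\log(\tau_j/\tau_j')|$. We use the following theorem of Cohen and Peng [7], with the same convention on failure probabilities as before.

* **(F4)** Let $p_j\ge C\ell\tau_j^*$, with $\sum_jp_j$ an integer of size $2^{O(\ell)}$. Draw $\sum_jp_j$ independent indices with probabilities proportional to $p_j$, and let $\hat B$ have the corresponding columns $B_j/p_j$. Then $\|\hat B^Td\|_1\le2\|B^Td\|_1$ for all $d$.

**Lemma 4.** Let a rounding be given, with $\tilde S$ factorized. Let $0<x_i\le2/s_i(y_c)$, and put

$$B=[x_0a_0,\ \dots,\ x_na_n,\ k^{-2}\tilde A].$$

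With probability at least $1-2^{-10\ell}$, one can compute a matrix $\hat A$ of full row rank, made of $O(m\ell)$ rescaled columns of $B$, and numbers $\hat w_i$ such that

$$x_i\|a_i\|_{(\hat A\hat A^T)^{-1}}\le\hat w_i,\qquad \sum_i\hat w_i\le1,\qquad \|\hat A^Td\|_1\le Cm\ell\,\|B^Td\|_1\ \text{ for all }d. \tag{26}$$

This takes $\tilde O(1)$ factorizations, solves and Jacobian products, and $\tilde O(n)$ other operations.

**Proof.** For any factorized matrix $\tilde S=\tilde A\tilde A^T$, the numbers $\|B_j\|_{\tilde S^{-1}}$ are the row norms of $B^T\tilde S^{-1}\tilde A$. So (F1) estimates them with $O(\ell)$ solves. Let $\tau^0$ consist of these estimates for the given rounding.

All these norms are at most 2, and those of the columns of $k^{-2}\tilde A$ are at most $k^{-2}$. It follows that

$$S(\tau^0)\succeq\tilde S/(2k^2),\qquad \mathrm{tr}\big(\tilde S^{-1}S(\tau^0)\big)\le2^{O(\ell)}.$$

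Hence (25) moves $\tau^0$ by $O(\ell)$, and $\tau^*$ is at distance $O(\ell)$ from $\tau^0$. We iterate (25), evaluating it within a factor 2. After $O(\log\ell)$ iterations we obtain $\tau$ within a factor 5 of $\tau^*$. Every iterate satisfies $2^{-h}\tilde S\preceq S(\tau)\preceq2^h\tilde S$ for a fixed integer $h=O(\ell)$.

To evaluate (25), we follow the chain

$$2^h\tilde S,\quad S(\tau)+2^h\tilde S,\quad S(\tau)+2^{h-1}\tilde S,\quad\dots,\quad S(\tau)+2^{-h}\tilde S,\quad S(\tau),$$

as in [14]. Consecutive members are within a factor 2 of each other, and each is a weighted sum of the matrices $B_jB_j^T$. Given a factorized approximation of one member, (F1) estimates the quantities $v_j^TS^{-1}v_j$ for the next member within a constant factor. Their exact values sum to $m$. So (F2) approximates the next member with $O(m\ell)$ columns, and we factorize this approximation. At the end of the chain, (F1) gives (25) within a factor 2.

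Finally, take $p_j=\beta\tau_j$, where $\beta$ is a sufficiently large multiple of $\ell$, adjusted so that $\sum_jp_j$ is an integer. Draw $\hat B$ as in (F4). Since

$$\|B_j\|^2_{S(\tau)^{-1}}\le5(\tau_j^*)^2\le125\tau_j^2,$$

fact (F2) applies to the same draws with $v_j=B_j/\sqrt{p_j}$. It gives $\hat B\hat B^T\succeq0.9\,S(\tau)/\beta$, and so

$$\|B_j\|_{(\hat B\hat B^T)^{-1}}\le12\sqrt\beta\,\tau_j.$$

Set $\hat A=12\sqrt\beta\,\|\tau\|_1\hat B$ and $\hat w_i=\tau_i/\|\tau\|_1$. Then (26) follows from (F4) and $\|\tau\|_1\le5m$. ∎

The difficulty is that good weights depend on the center, while the center depends on the weights. The next theorem shows that logarithmically many alternations suffice. Write $\mathrm{opt}$ for the optimal value of (1).

**Theorem 2.** Let a rounding of $K_\theta$ of radius $R$ be given. With probability at least $1-2^{-9\ell}$, one can compute $\theta'>\theta$ and a rounding of $K_{\theta'}$ of radius $R'$ such that

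$$R'\le\frac{k^2+R}4,\qquad \mathrm{opt}-\theta'\le\Big(1-\frac1{6\chi}\Big)(\mathrm{opt}-\theta). \tag{27}$$

This takes $\tilde O(1)$ factorizations, $\tilde O(\sqrt m)$ solves and Jacobian products, and $\tilde O(\sqrt m\,n+m^2)$ other operations.

**Proof.** Factorize $\tilde S$ and put $T=\lceil\log_2(3n+3)\rceil$. Let $w_i^1=1/(3n+3)$ for $i\ge1$, and $w_0^1=\frac13+1/(3n+3)$. For $t=1,\dots,T$, always using the given rounding, do the following.

* Apply Lemma 3 to $w^t$, obtaining $y^t$.
* Apply Lemma 4 to $x_i^t=w_i^t/s_i(y^t)$, obtaining $\hat A_t$ and $\hat w^t$.
* Set $w^{t+1}=w^1+\frac13\hat w^t$.

The weights always sum to at most one, so the hypotheses of both lemmas hold. Define

$$\bar y=\frac1T\sum_{t=1}^Ty^t,\qquad \theta'=\theta+\tfrac12s_0(\bar y),\qquad \tilde A'=12T\,[\hat A_1,\dots,\hat A_T].$$

The matrix $\tilde A'$ has $O(m\ell^2)$ columns, each a multiple of a column of $[A\ \ b\ \ I]$. We verify three properties. All slacks below refer to the old level $\theta$.

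1. $\boxed{\text{condition (23)}}$ By (26),

$$\frac{w_i^{t+1}}{w_i^t}\ge\frac{\|a_i\|_{(\hat A_t\hat A_t^T)^{-1}}}{3s_i(y^t)}.$$

The product of the left sides over $t$ is $w_i^{T+1}/w_i^1\le2^T$. Hence, for each $i$, there is a $t$ with

$$\|a_i\|_{(\hat A_t\hat A_t^T)^{-1}}\le6s_i(y^t)\le6T\,s_i(\bar y).$$

It follows that $\|a_i\|_{(\tilde A'\tilde A'^T)^{-1}}\le s_i(\bar y)/2$. Raising the level to $\theta'$ halves $s_0(\bar y)$ and leaves the other slacks unchanged. So $(\bar y,\tilde A')$ is a rounding of $K_{\theta'}$.

2. $\boxed{\text{radius}}$ Let $y\in K_{\theta'}$ and $d=y-\bar y$. Both $y$ and $\bar y$ belong to $K_\theta$. For the matrix $B$ of round $t$, (24) gives

$$\|B^Td\|_1\le\sum_ix_i^t\big(s_i(y)+s_i(\bar y)\big)+k^{-2}\|\tilde A^Td\|_1\le2\chi+2R/k^2.$$

By (26), $R'\le Cm\ell^4(1+R/k^2)$. Since $\ell$ exceeds a large absolute constant, $Cm\ell^4\le k^2/4$. This is the first inequality in (27).

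3. $\boxed{\text{objective}}$ Apply (24) to an optimal solution of (1), keeping only the term $i=0$. Since $w_0^t\ge\frac13$, we obtain $s_0(y^t)\ge(\mathrm{opt}-\theta)/(3\chi)$. Averaging over $t$ gives the second inequality in (27).

The cost and the failure probability are those of $T$ calls to each lemma. ∎

The telescoping product in the first case adapts an argument of Cohen, Cousins, Lee and Yang [5] for symmetric polytopes. Here the center moves together with the weights.

## 4 Complexity results

**Theorem 3.** Assume that $b$ and the columns of $A$ are nonzero and that (3) holds. With probability at least $1-\delta$, a randomized algorithm working in exact arithmetic returns a strictly feasible $y$ with

$$b^Ty\ge\mathrm{opt}-\varepsilon r\|b\|.$$

It uses

1. $\tilde O(L)$ factorizations of matrices $\tilde A\tilde A^T$, where $\tilde A$ consists of $\tilde O(m)$ rescaled columns of $[A\ \ b\ \ I]$;
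2. $\tilde O(\sqrt m\,L)$ solves with these matrices and products with $A$ or $A^T$;
3. $\tilde O((\sqrt m\,n+m^2)L)$ other operations.

**Proof.** Start with $\theta=b^Ty^0-r\|b\|$, $y_c=y^0$ and $\tilde A=I/r$. By (3), this is a rounding with $R\le\sqrt m\,\kappa$, and $\mathrm{opt}-\theta\le2\kappa r\|b\|$.

Apply Theorem 2 repeatedly. After $j$ stages,

$$R\le k^2/3+4^{-j}\sqrt m\,\kappa.$$

Thus $R\le k^2$ from stage $L$ onwards, and then $\chi=O(\ell)$. By (27), another $O(\ell L)$ stages give $\mathrm{opt}-\theta\le\varepsilon r\|b\|$.

Return the last center. By (23) it is strictly feasible and has $b^Ty_c>\theta$. The total failure probability is $O(\ell L\,2^{-9\ell})\le\delta$. ∎

If a factorization costs at most $T_F$ operations and a solve at most $T_S$, the total is

$$\tilde O\Big(\big(T_F+\sqrt m\,(T_S+\mathrm{nnz}(A))+m^2\big)L\Big). \tag{28}$$

**Corollary 1.** Under the assumptions of Theorem 3, suppose that a classical sparse Cholesky method forms and factorizes each sampled matrix in at most $T_F$ operations. Then the total cost is

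$$\tilde O\big((T_F+\sqrt m\,\mathrm{nnz}(A)+m^2)L\big).$$

**Proof.** Let $n_j$ be the column counts of the factor, so that $\sum_jn_j^2=O(T_F)$. Then $T_S=O(\sum_jn_j)=O(\sqrt{mT_F})$. Hence $\sqrt m\,T_S=O(T_F+m^2)$, and (28) applies. ∎

Apart from the diagonal and the rank-one term, every sampled matrix has its pattern inside that of $ADA^T$. One may therefore take for $T_F$ the cost of one ordinary interior point factorization, in any fixed ordering.

The factorization can also be replaced by another representation of the inverse. Eberly, Giesbrecht, Giorgi, Storjohann and Villard [10, 11] give such a representation by block Krylov matrices. For a nonsingular symmetric matrix of order $m$ that can be applied in $\mu\ge m$ operations, it is built by a randomized algorithm in $\tilde O(m\mu)$ field operations, and applied in $\tilde O(\sqrt m\,\mu)$.

**Corollary 2.** Under the assumptions of Theorem 3, suppose that each column of $A$ has at most $q$ nonzeros. Then (1) can be solved to the same accuracy with

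$$\tilde O\big((\sqrt m\,\mathrm{nnz}(A)+qm^2)L\big)$$

exact arithmetic operations.

**Proof.** After merging the copies of $b$, each $\tilde S$ can be applied in $\mu=\tilde O(qm)$ operations. So (28) holds with $T_F=\tilde O(qm^2)$ and $T_S=\tilde O(qm^{3/2})$. ∎

Table 2 compares the counts. For bounded $q$, Corollary 2 replaces the term $m^{2.5}$ of [19] by $m^2$. This comparison concerns arithmetic operations only: the block Krylov representation is not numerically stable at fixed precision. For dense problems or very small treewidth, the specialized bounds of [4, 6, 9] can be smaller than ours.

| method | factorizations | solves |
|---|---|---|
| Renegar [22] | $\sqrt n$ | $\sqrt n$ |
| Lee and Sidford [20] | $\sqrt m$ | $\sqrt m$ |
| Theorem 3 | $1$ | $\sqrt m$ |

Table 2: Worst-case counts per digit of accuracy, up to logarithmic factors.

## 5 Conclusions

For linear programs that satisfy (3), dropping columns and postponing rebuilds can be combined with no loss, beyond logarithmic factors, against the $\tilde O(\sqrt m)$ bound of [20] on the number of solves. It suffices to retain $\tilde O(m)$ rescaled columns and to factorize polylogarithmically often per digit. During each centering, all the changes of curvature that matter are confined to a subspace of dimension $\tilde O(\sqrt m)$. When sparse factorizations dominate the cost, one digit of accuracy costs polylogarithmically many of them.

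The result concerns a new method of centers, not the primal-dual method or the threshold rule tested in [3]. It covers linear objectives and returns a solution of the inequality form (1). The constants are large, and we have neither analysed rounding errors nor performed experiments. A practical version and an extension to quadratic objectives remain open.
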